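# A Sharp Threshold for Self-Expressiveness from Quantized Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subspace clustering methods encode the union of subspaces (UoS) model by requiring each data point to be a combination of at most $d$ others. This paper asks when quantized measurements can contradict that requirement. We determine, with the exact leading constant, the largest entrywise distance from a bounded $m\times n$ matrix to a self-expressive one. For a uniform $K$-level quantizer, this gives a sharp threshold. Every label matrix has an exactly self-expressive explanation until $m$ reaches $k\log(en/k)e^{\mu}\mu^{\pm O(1)}$, where $k=d+1$, $\mu=k\psi(1/(K-1))$ is large, and $\psi$ is the large-deviation rate of a random sign. The main tool is a sparse vector balancing theorem with an optimal constant. Under noise, the maximum likelihood estimator with rank and self-expressive constraints is proved to have the same error order as the plain low-rank estimator. Moving the rank constraint to the coefficient matrix restores the UoS rate up to a logarithmic factor.**

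***Index Terms*—quantization, self-expressiveness, subspace clustering, discrepancy, matrix recovery.**

## I. Introduction

Images, ratings and sensor readings are often stored with only a few levels per entry. The underlying real values can still be estimated if they have low-dimensional structure. For a rank-$r$ matrix in $\mathbb R^{m\times n}$ with $m\le n$, constrained maximum likelihood attains the error $O(\sqrt{r/m})$ per entry [2], [6].

The UoS model places the columns in $p$ subspaces of dimension $d$, so that $r$ can be as large as $pd$. It is usually imposed through the self-expressive equation $L=LC$, where $C$ is sparse with zero diagonal [5]. Wang, Wang and Xiong [19] use this equation as an exact constraint on a matrix observed only through a quantizer. They state the error bound $O(\sqrt{d/m})$, assuming that the estimate itself follows the UoS model.

Their formulation raises a question that does not arise with exact data. Each entry may move within its quantization cell, and this freedom might suffice to create the required linear relations. For example, take binary images with 2016 pixels, written as sign vectors. Any 12 of them admit $2^{11}>2016$ signings up to a global sign, so some signing produces both signs at every pixel. The magnitudes can then be chosen to make the signed sum vanish. Thus any 12 such images are consistent with self-expressiveness at $d=11$.

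This paper locates the threshold for this phenomenon. Theorem 1 determines the worst-case entrywise distance to the self-expressive matrices, and Theorem 2 converts it into a threshold for $K$-level quantization. To our knowledge, neither problem has been studied. Theorem 3 shows that the assumption on the estimate in [19] fails with overwhelming probability when there are many independent subspaces, and that the factor $\sqrt{1/p}$ is not gained. Theorem 4 gives a modified constraint that needs no such assumption.

Section II states the problems and reviews earlier work. Section III proves the threshold, using a balancing algorithm analyzed in Section IV. Section V treats noisy and corrupted measurements, and Section VI concludes. The Appendix contains four auxiliary lemmas.

## II. Problem Formulation and Related Work

### A. Mathematical model

Throughout, $m\le n$, $1\le d<n$ and $k=d+1$. Logarithms are natural. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_0$ for the number of nonzero entries.

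**Definition 1.** *Let $\mathcal C_d$ be the set of $n\times n$ matrices with zero diagonal and at most $d$ nonzero entries per column. The set of* **$d$-self-expressive** *matrices is*
$$\Sigma_d=\{L\in\mathbb R^{m\times n}: L=LC\text{ for some }C\in\mathcal C_d\}.$$

The quantizer is $\mathcal Q(x)=l$ for $\omega_{l-1}<x\le\omega_l$, where $-\infty=\omega_0<\dots<\omega_K=\infty$ and $K\ge2$. In Section III it is uniform, with $\omega_l=-1+2l/K$ for $0<l<K$. We call $Y\in[K]^{m\times n}$ *$d$-explainable* if $Y=\mathcal Q(L)$ for some $L\in\Sigma_d$ with $\|L\|_\infty\le1$.

(P1) *For which $m,n,d,K$ is every label matrix $d$-explainable?*

The answer depends on
$$\rho=\sup_{\|X\|_\infty\le1}\ \inf_{L\in\Sigma_d}\|X-L\|_\infty\in[0,1].\tag{1}$$

The noisy model of [19] is
$$Y_{ij}=\mathcal Q(L^*_{ij}+E^*_{ij}+N_{ij}),\tag{2}$$
where $E^*$ is sparse and the $N_{ij}$ are independent with distribution function $\Phi$. Put $f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x)$. The estimator of [19] minimizes
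$$F(L,E)=-\sum_{i,j}\log f_{Y_{ij}}(L_{ij}+E_{ij})\tag{3}$$
over
$$\begin{aligned}\mathcal S_f=\{(L,E,C):\ &C\in\mathcal C_d,\ L=LC,\ \operatorname{rank}L\le r,\\&\|L\|_\infty\le\alpha_1,\ \|E\|_\infty\le\alpha_2,\ \|E\|_0\le s\}.\end{aligned}\tag{4}$$

(P2) *Does the constraint $L=LC$ in (4) lower the order of the recovery error?*

### B. Applications of the proposed problem

**Validating a clustering.** A sparse block diagonal $C$ that fits the measurements is often read as evidence of clusters. (P1) identifies when such a fit exists for all data.

**Choosing a bit depth.** Coarse quantization is used to protect privacy and save bandwidth [6], [20]. (P1) gives the number of levels needed before self-expressiveness excludes any observation.

### C. Related work

Quantized low-rank recovery is studied in [2], [4], [6]. Ref. [20] continues [19] with missing entries and a privacy analysis. Klopp et al. [9] give minimax rates for sparse dictionary models under additive noise. Haeffele, You and Vidal [7] show that self-expressive losses have degenerate minimizers when a network can move the data freely. In (P1), every entry must stay in its cell. Udell and Townsend [17] ask a question analogous to (1) for low rank.

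The closest quantitative result is Spencer's theorem [16]. For every $A\in[-1,1]^{m\times\ell}$, some $x\in\{\pm1\}^\ell$ satisfies
$$\|Ax\|_\infty=O\big(\sqrt{\ell\log(2+m/\ell)}\big).\tag{5}$$
Reis and Rothvoss [14] prove a lower bound of the same order for $\ell\le m\le2^\ell$, and apply vector balancing to sparse approximation. Applying (5) to fixed groups of columns gives $\rho=O(\sqrt{\log(2+m/k)/k})$. This bound has an unspecified constant and misses the dependence on $n$. The case $K=2$ of (P1) is related to the $k$-independent families of Kleitman and Spencer [8].

Our algorithm combines the pigeonhole and entropy method of Beck [1] and Spencer [16] with the freezing of tight rows used by Lovett and Meka [10]. The additional ingredient is a short step between two conditionally independent samples, which preserves the exact exponent. The converse uses a random sign matrix, as in [8], [14], but must handle all real coefficients.

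## III. Self-Expressive Approximation and the Quantization Threshold

Implicit constants in Sections III and IV and in Appendix A are absolute. Define
$$\psi(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big],\qquad 0\le t\le1,\tag{6}$$
$$\Lambda=\log\frac{m}{k\log(en/k)},\qquad \lambda=\min\{\max\{\Lambda,0\},\,k\log2\}.\tag{7}$$
The function $\psi$ is increasing and convex, with $\psi(1)=\log2$ and $\psi'=\operatorname{artanh}$. For $0\le t'-t\le\delta\le1$,
$$\frac{t^2}2\le\psi(t)\le t^2,\qquad \psi(t')-\psi(t)\le\psi(1)-\psi(1-\delta)\le\frac\delta2\log\frac{2e}\delta.\tag{8}$$
Consequently, if $\mu=k\psi(t)$ is large and $t'\le\min\{1,t(1+O(1/\mu))\}$, then
$$k\psi(t')\le\begin{cases}\mu+O(1),&t\le1/4,\\ \mu+O(\log\mu),&t>1/4.\end{cases}\tag{9}$$
The first case uses $\psi'\le4t$ on $[0,2t]$ and $kt^2\le2\mu$. The second uses $k\le32\mu$ and (8).

**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $m\le n$ and $1\le d<n$,*
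$$|k\psi(\rho)-\lambda|\le C_0\log(2+\lambda).\tag{10}$$
*The upper bound on $\rho$ remains true if (1) also requires $\operatorname{rank}L\le\operatorname{rank}X$ and a coefficient matrix with entries in $\{0,\pm1\}$.*

*Proof:* **Lower bound.** We may assume that $\lambda$ is large. Choose $t$ with $k\psi(t)=\lambda-5\log\lambda$. Lemma 2 gives $X\in\{\pm1\}^{m\times n}$ such that
$$\max_i(Xa)_i\ge t\|a\|_1\quad\text{whenever }\|a\|_0\le k.\tag{11}$$
If $L=LC$ with $C\in\mathcal C_d$, then any column $a$ of $I-C$ is nonzero, is $k$-sparse, and satisfies $La=0$. Hence $t\|a\|_1\le\|X-L\|_\infty\|a\|_1$, and $\rho\ge t$.

**Upper bound.** Fix $X$ with $\|X\|_\infty\le1$. A *signed partition* is a family of nonzero $k$-sparse vectors $a_g\in\{0,\pm1\}^n$ whose supports partition $[n]$. Its *imbalance* is $\eta=\max_g\|Xa_g\|_\infty/\|a_g\|_0\le1$. Set
$$L=X\Big(I-\sum_g\frac{a_ga_g^T}{\|a_g\|_0}\Big),\qquad C=I-\sum_ga_ga_g^T.\tag{12}$$
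Then $C\in\mathcal C_d$ has entries in $\{0,\pm1\}$. Since $La_g=0$ for all $g$, we have $L=LC$. Also $\operatorname{rank}L\le\operatorname{rank}X$ and $\|X-L\|_\infty=\eta$. It therefore suffices to find a signed partition with $k\psi(\eta)\le\lambda+O(\log(2+\lambda))$. Let $\Lambda_0$ be a large constant.

*Case 1: $\Lambda\ge\Lambda_0$.* Put $\mu=\Lambda+5\log\Lambda$. If $\mu\ge k\log2$, any signed partition works because $k\psi(\eta)\le k\log2$. Otherwise $\lambda=\Lambda$. Define $\tau\in(0,1)$ by $k\psi(\tau)=\mu$, and put $w=\sqrt{k/\mu}$. By (8), $1\le w\le k\tau/\mu$.

Let $n_0=\lceil\sqrt{nk}\rceil$. Since $n/k\ge m/k\ge e^\Lambda$, we have $n_0\ge ke^{\mu/4}$ and $\log(en/k)\le3\log(n_0/k)$. Thus
$$m=k\log(en/k)e^\mu\Lambda^{-5}\le k\log(n_0/k)e^\mu\mu^{-4}.$$
By Proposition 1 in Section IV, any $n_0$ columns support a vector $a$ with entries in $\{0,\pm1\}$ such that
$$k-O(k/\mu)\le\|a\|_0\le k-k/\mu,\qquad\|Xa\|_\infty\le k\tau+9w.$$
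Extract such vectors with disjoint supports until fewer than $n_0$ columns remain. At most $\sqrt{nk}\le n/2$ columns are left, so there are at least $n/(2k)$ groups. Distribute the remaining columns evenly. Each group receives at most $\ell=\lceil x\rceil$ of them, where $x=2k\sqrt{k/n}$.

We claim that $\ell\le k/\mu$, and that the columns added to a group have a signed sum of norm at most $w$. This is clear if $x\le1$. If $x>1$, then
$$\ell\log(2+m/\ell)\le2x\log(2+n/x)=O\big(k\sqrt{k/n}\,\log(n/k)\big)=O(k\Lambda e^{-\Lambda/2}).$$
For large $\Lambda_0$, this is an arbitrarily small multiple of $k/\mu$, and the claim follows from (5).

The enlarged groups have at most $k$ elements, and
$$\eta\le\frac{k\tau+10w}{k-O(k/\mu)}\le\tau(1+O(1/\mu)).$$
Now (9) gives $k\psi(\eta)\le\Lambda+O(\log\Lambda)$.

*Case 2: $\Lambda<\Lambda_0$.* It suffices to obtain $k\psi(\eta)=O(1)$. Let $m_0=\lceil e^{\Lambda_0}k\log(en/k)\rceil$. If $m_0\le n$, append zero rows until $X$ has $m_0$ rows and apply Case 1. Otherwise $m\le n=O(k)$. Split the columns into groups of size between $k/3$ and $k$. Then (5) gives $\eta=O(k^{-1/2})$. ∎

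**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. Let $\mathcal Q$ be uniform, and suppose that $\mu=k\psi(1/(K-1))\ge C_1$.*

*(i) If $m\le k\log(en/k)\,e^\mu\mu^{-C_2}$, then every $Y\in[K]^{m\times n}$ is $d$-explainable.*

*(ii) If $m\ge k\log(en/k)\,e^\mu\mu^{5}$, then some $Y$ is not $d$-explainable. Moreover, for this $Y$, any $k$ columns of any $L$ with $\mathcal Q(L)=Y$ and $\|L\|_\infty\le1$ are linearly independent.*

*Proof:* Put $t=1/(K-1)$.

(i) Take $C_2=2C_0$ and $C_1$ large. Then $\lambda\le\mu-C_2\log\mu$, so (10) gives $\rho<t$. The matrix of cell midpoints, $X_{ij}=-1+(2Y_{ij}-1)/K$, has $\|X\|_\infty\le1-1/K$. Since $\Sigma_d$ is invariant under scaling, some $L\in\Sigma_d$ satisfies $\|L-X\|_\infty<(1-1/K)t=1/K$. This $L$ explains $Y$.

(ii) Lemma 2 gives a sign matrix $X$ satisfying (11). Put $Y_{ij}=K$ where $X_{ij}=1$, and $Y_{ij}=1$ elsewhere. Every $L$ in the statement equals $(1-1/K)X+R$, where $\|R\|_\infty\le1/K$ and $R_{ij}>-1/K$ whenever $X_{ij}=1$.

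Let $a\ne0$ be $k$-sparse. After a sign change, its positive entries carry at least half of $\|a\|_1$. Choose $i$ with $(Xa)_i\ge t\|a\|_1>0$. Some $j$ must have $a_j>0$ and $X_{ij}=1$, so $(Ra)_i>-\|a\|_1/K$. Hence $(La)_i>0$. ∎

Three consequences follow.

**(1) The exact distance.** If $\lambda\to\infty$ and $\lambda=o(k)$, then
$$\rho=(1+o(1))\sqrt{\frac2k\log\frac{m}{k\log(en/k)}}.$$
If $\lambda/k\to b>0$ and $k\to\infty$, then $\rho\to\psi^{-1}(b)$. The improvement over (5) can be unbounded. For $\log n\asymp e^k$ and $m\asymp k^2\log n$, fixed groups give only $\rho=O(1)$, whereas $\rho\sim\sqrt{2\log k/k}$.

**(2) The required resolution.** For fixed $K$ and $n$ polynomial in $m$, the transition occurs at $d\sim\log m/\psi(1/(K-1))$, which is $\log_2m$ for one bit. In that regime, independent random signs already give the leading term. For $1\ll\lambda\ll k$, the transition occurs at $K\sim\sqrt{k/(2\lambda)}$. There the factor $k\log(en/k)$ affects the leading term, for example whenever $m$ is polynomial in $d$.

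**(3) Arbitrary clusters.** Divide the columns in any way into parts of size at least $\max\{m,k\}$. Suppose that the hypothesis of (i) holds with $n$ replaced by the smallest part size. Applying (i) to each part explains every $Y$ with a coefficient matrix that is block diagonal for this division.

## IV. A Sparse Balancing Algorithm

Let $0<\tau<1$ and $\mu=k\psi(\tau)$. Let $X\in[-1,1]^{m\times n_0}$ have columns $x_j$. Set
$$w=\sqrt{k/\mu},\quad h=\lceil k/\mu^2\rceil,\quad T=\Big\lfloor\frac{k-k/\mu}{2h}\Big\rfloor,\quad M=\lceil n_0/k\rceil.\tag{13}$$
Each round of Algorithm 1 adds $h$ columns and subtracts $h$ columns whose sum lies in the same cell of a grid. The grid is fine only in rows that have reached the target $k\tau$.

> **Algorithm 1** Sparse balancing
>
> **Input:** $X$, $k$, $\tau$. Start with $a=0$ and no frozen rows. Repeat Steps 1–5 for $T$ rounds.
>
> 1. Choose disjoint sets $B_1,\dots,B_h$, each of $M$ indices outside the support of $a$. For $J\in B_1\times\dots\times B_h$, let $S(J)=\sum_ux_{J_u}$. Let $\bar S$ be the average of $S(J)$.
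> 2. Put $\Delta_i=w/\mu^2$ for frozen rows and $\Delta_i=8w$ for the others. Let $Z_i(J)$ be the nearest integer to $(S_i(J)-\bar S_i)/\Delta_i$, with ties rounded up.
> 3. Draw $J$ uniformly. Draw $J'$ uniformly among the tuples with $Z(J')=Z(J)$.
> 4. Add $\sum_u(e_{J_u}-e_{J'_u})$ to $a$, where the $e_j$ are coordinate vectors.
> 5. Permanently freeze each row with $|(Xa)_i|\ge k\tau$.
>
> **Return:** $a\in\{0,\pm1\}^{n_0}$.

**Proposition 1.** *Suppose that $\mu$ exceeds an absolute constant and that*
$$n_0\ge ke^{\mu/4},\qquad m\le k\log(n_0/k)\,e^\mu\mu^{-4}.\tag{14}$$
*Then the output always satisfies $\|a\|_0\le k-k/\mu$ and $\|Xa\|_\infty\le k\tau+9w$. Moreover, $\mathbb E\|a\|_0\ge k-O(k/\mu)$.*

*Proof:* **Deterministic bounds.** Since $\mu\le k$, we have $h\le2k/\mu$. Hence $hM\le4n_0/\mu\le n_0-k$, and Step 1 is always possible. Clearly $\|a\|_0\le2hT\le k-k/\mu$.

A round changes $(Xa)_i$ by at most $\Delta_i$. A row therefore exceeds $k\tau$ in absolute value by at most $8w$ when it freezes. Afterwards it moves by at most $Tw/\mu^2\le w$ in total.

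**Few rows freeze.** Let $\theta=\operatorname{artanh}\tau$, so that $\psi(\tau)=\theta\tau-\log\cosh\theta$. Condition on the earlier rounds. For a row $i$ and a constant $z$, put $U=\theta(S_i(J)-z)$ and $U'=\theta(S_i(J')-z)$. Given $Z=Z(J)$, these are independent and identically distributed. Hence $U-U'$ is symmetric, and
$$\mathbb E\cosh(U-U')=\mathbb E\big(\mathbb E[\cosh U|Z]\big)^2-\mathbb E\big(\mathbb E[\sinh U|Z]\big)^2\le\mathbb E\cosh^2U.\tag{15}$$
We bound (15) by $e^g$, where $g\ge0$ and $Tg\le k\log\cosh\theta+O(1)$.

If $h=1$, take $z=0$ and $g=2\log\cosh\theta$. If $h\ge2$, take $z=\bar S_i$. Hoeffding's lemma gives
$$\mathbb E\cosh^2U\le\tfrac12\big(1+e^{2h\theta^2}\big)=e^{h\theta^2}\cosh(h\theta^2)\le e^g,\qquad g=h\theta^2+\tfrac12h^2\theta^4.$$
In this case $k>\mu^2$, so $\tau\le1/2$ and $\theta^2\le4\tau^2\le8\mu/k$. Together with $h\le2k/\mu^2$, this gives $kh\theta^4\le128$. The bound on $Tg$ follows from $\log\cosh\theta\ge\theta^2/2-\theta^4/12$.

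By symmetry of the increments, $e^{-jg}\cosh(\theta(Xa)_i)$, evaluated after round $j$, is a nonnegative supermartingale starting at 1. The maximal inequality yields
$$\mathbb P(\text{row }i\text{ ever freezes})\le\frac{e^{Tg}}{\cosh(\theta k\tau)}=O(e^{-\mu}).\tag{16}$$

**The grid cell has small entropy.** Again condition on the earlier rounds, and let $H$ denote Shannon entropy. Comparison with the distribution proportional to $e^{-\beta|z|}$ on the integers gives, for every $\beta>0$,
$$H(Z_i)\le\beta\,\mathbb E|Z_i|+\log\Big(1+\frac2{e^\beta-1}\Big).$$
For a frozen row, $\operatorname{Var}S_i\le h\le2w^2$, so $\mathbb E|Z_i|\le2\mu^2$. Taking $\beta=\mu^{-2}$ gives $H(Z_i)=O(\log\mu)$.

For any other row, $Z_i=0$ if $h=1$. If $h\ge2$, then $h\le2w^2/\mu$, and Hoeffding's inequality gives $\mathbb P(|Z_i|\ge j)\le2e^{-4\mu j}$ for integers $j\ge1$. Taking $\beta=\mu$ gives $H(Z_i)=O(e^{-\mu})$.

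Sum over the rows and average over the earlier rounds. By (14), (16) and $k\le h\mu^2$,
$$\mathbb EH(Z)=O(me^{-\mu}\log\mu)=O\Big(\frac{h\log M}\mu\Big).\tag{17}$$

**Few columns cancel.** Given the earlier rounds, $J'_u$ depends on $J_u$ only through $Z$. Fano's inequality gives
$$H(J_u|Z)\le\log2+\mathbb P(J'_u\ne J_u)\log M.$$
On the other hand, $\sum_uH(J_u|Z)\ge H(J|Z)=h\log M-H(Z)$. Therefore
$$\sum_u\mathbb P(J'_u\ne J_u)\ge h-\frac{H(Z)+h\log2}{\log M}.$$
By (17) and $\log M\ge\mu/4$, the right side has expectation at least $h(1-O(1/\mu))$. Each $u$ with $J'_u\ne J_u$ adds two indices to the support. Since $2hT\ge k-5k/\mu$, the last claim follows. ∎

## V. Recovery from Noisy and Corrupted Measurements

We now answer (P2), for arbitrary quantization boundaries. The following assumption concerns only the noise and the ground truth.

**Assumption A:** On $|x|\le\alpha_1+\alpha_2$, each $-\log f_l$ is twice continuously differentiable. Its first derivative is at most $L_\alpha$ in absolute value, and its second derivative lies in $[\gamma_\alpha,\Gamma_\alpha]$ with $\gamma_\alpha>0$. The columns of $L^*$ form $p$ clusters of sizes $n_i\ge\max\{m,k\}$. Each cluster lies in a $d$-dimensional subspace, and any $d$ of its columns are linearly independent. Finally, $\operatorname{rank}L^*\le r\le m$, $\|L^*\|_\infty\le\alpha_1/2$, $\|E^*\|_\infty\le\alpha_2$ and $\|E^*\|_0\le s$.

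The noise conditions hold for the probit and logistic models. Constants in this section and in Appendix B depend only on $\alpha_1,\alpha_2,L_\alpha,\gamma_\alpha,\Gamma_\alpha$.

Let $G=-\nabla_LF(L^*,E^*)$. Its entries are independent, centered and bounded by $L_\alpha$. By the Fisher information identity, their variances are at least $\gamma_\alpha$. We use two standard facts [18].

- Any fixed $m\times j$ submatrix of $G$ has expected squared spectral norm $O(m+j)$.
- By Talagrand's inequality, a convex 1-Lipschitz function of $G$ deviates from its mean by more than $u$ with probability $O(e^{-\Omega(u^2)})$.

Write $V(L,E)=F(L^*,E^*)-F(L,E)$ for the likelihood gain. Suppose that $L$ and $E$ obey the entry and sparsity bounds in (4). Then $E-E^*$ has at most $2s$ nonzero entries, all bounded, and Taylor's theorem gives
$$V(L,E)\le\langle G,L-L^*\rangle-\tfrac{\gamma_\alpha}4\|L-L^*\|_F^2+O(s),\tag{18}$$
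$$V(L,E^*)\ge\langle G,L-L^*\rangle-\tfrac{\Gamma_\alpha}2\|L-L^*\|_F^2.\tag{19}$$
Since $C$ is unbounded in (4), we state the results for approximate minimizers.

**Theorem 3.** *There are constants $c_0,C_3>0$ with the following property. Suppose that Assumption A holds and $s\le c_0rn$. With probability $1-O(e^{-c_0n})$, every $(\hat L,\hat E,\hat C)\in\mathcal S_f$ with $F(\hat L,\hat E)\le\inf_{\mathcal S_f}F+c_0rn$ satisfies*
$$\frac{\|\hat L-L^*\|_F}{\sqrt{mn}}=\Theta\Big(\sqrt{\frac rm}\Big).$$
*If also $r\ge C_3d\log(2p)$, then on the same event no union of $p$ subspaces of dimension at most $d$ contains the columns of $\hat L$.*

*Proof:* Cover cluster $i$ by $\lceil n_i/k\rceil\le2n_i/3$ sets of $k$ columns. Each set satisfies a linear relation whose coefficients are all nonzero. Express every column through the relation of one set containing it. This gives $C^*\in\mathcal C_d$ with $L^*=L^*C^*$ and $\operatorname{rank}(I-C^*)\le2n/3$.

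Fix an $r$-dimensional space $\mathcal U$ containing the columns of $L^*$, and let
$$\mathcal T=\{A:A=AC^*,\text{ and all columns of }A\text{ lie in }\mathcal U\}.$$
This linear space contains $L^*$ and has dimension between $rn/3$ and $rn$. Take $A\in\mathcal T$ from Lemma 3. For a small constant $\delta>0$, the triple $(L^*+\delta A,E^*,C^*)$ is feasible, and (19) shows that its gain is $\Omega(rn)$. Hence there is a constant $c_1>0$ such that, for all sufficiently small $c_0$,
$$V(\hat L,\hat E)\ge c_1rn.\tag{20}$$

Put $x=\|\hat L-L^*\|_F$. With probability $1-O(e^{-n})$ we have $\|G\|_2=O(\sqrt n)$, and so $\langle G,\hat L-L^*\rangle\le O(\sqrt{rn})\,x$. For small $c_0$, (18) and (20) give
$$\tfrac12c_1rn+\tfrac{\gamma_\alpha}4x^2\le O(\sqrt{rn})\,x.$$
This forces $x=\Theta(\sqrt{rn})$.

For the second claim, fix a labeling $\pi\in[p]^n$. Let $\mathcal M_\pi$ be the closed set of matrices whose $p$ column blocks each have rank at most $d$. Let $L_\pi$ be a point of $\mathcal M_\pi$ nearest to $L^*$. For $L\in\mathcal M_\pi$, we have $\|L_\pi-L^*\|_F\le\|L-L^*\|_F$ and
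$$\langle G,L-L_\pi\rangle\le\sqrt{2d}\,W_\pi\|L-L_\pi\|_F\le2\sqrt{2d}\,W_\pi\|L-L^*\|_F,$$
where $W_\pi^2$ is the sum of the squared spectral norms of the blocks of $G$. The function $W_\pi$ is convex and 1-Lipschitz, and $\mathbb EW_\pi^2=O(pm+n)=O(n)$.

Apply Talagrand's inequality and a union bound over the $p^n$ labelings. With probability $1-O(e^{-n})$, all $\pi$ satisfy
$$W_\pi=O\big(\sqrt{n\log(2p)}\big),\qquad\langle G,L_\pi-L^*\rangle\le O\big(\sqrt{n\log(2p)}\big)\|L_\pi-L^*\|_F.$$
By (18), every feasible point with $L\in\bigcup_\pi\mathcal M_\pi$ then has gain at most $O(nd\log(2p)+s)$. This is less than $c_1rn$ when $C_3$ is large and $c_0$ is small. ∎

For independent subspaces, $r\ge pd$, so the second claim applies as soon as $p$ exceeds a constant. Assumption 1 of [19] then fails with overwhelming probability. The cause is that $C$ can express every column while imposing few independent relations. The next result removes this possibility.

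**Theorem 4.** *Let $\mathcal S_f'$ be obtained from (4) by replacing $\operatorname{rank}L\le r$ with*
$$\operatorname{rank}(I-C)\ge n-pd.$$
*Under Assumption A, with probability at least $1-e^{-n}$, every point of $\mathcal S_f'$ with $F(\hat L,\hat E)\le\inf_{\mathcal S_f'}F+nd$ satisfies*
$$\frac{\|\hat L-L^*\|_F}{\sqrt{mn}}=O\Big(\sqrt{\frac{d\log n}m+\frac s{mn}}\Big).$$

*Proof:* Choose $d$ basis columns in each cluster, and express the other columns through them. Express each basis column through the other $d-1$ and one further column. The resulting $I-C$ contains an identity submatrix of order $n-pd$. Thus the ground truth is feasible, and $V(\hat L,\hat E)\ge-nd$.

Take the net of Lemma 4. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-n}$ every net point $L'$ satisfies
$$\langle G,L'-L^*\rangle\le O(\sqrt{nd\log n})\|L'-L^*\|_F.$$
Choose $L'$ with $\|\hat L-L'\|_\infty\le\alpha_1/n$. Then $\|\hat L-L'\|_F\le\alpha_1$ and $|\langle G,\hat L-L'\rangle|=O(m)$. With $x=\|\hat L-L^*\|_F$, inequality (18) gives
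$$x^2\le O(\sqrt{nd\log n})(x+\alpha_1)+O(nd+s),$$
which proves the bound. ∎

The covering argument is standard, and the rate agrees up to logarithms with the dictionary rates in [9]. Theorem 4 shows that one change to (4) attains it, with no bound on the entries of $C$ and no assumption on $\hat L$.

## VI. Conclusion and Discussions

Below the threshold of Theorem 2, sparse self-expressiveness excludes no quantized observation. Under noise, it does not improve the error order of the rank-constrained likelihood estimator, whereas requiring many independent relations recovers the UoS rate up to a logarithm. Theorem 3 concerns global and near-global minimizers. It does not contradict the experiments in [19], which run a local method for finitely many steps on a penalized objective.

Some questions remain. For bounded $\lambda$, Theorem 1 gives only $\rho=O(k^{-1/2})$. The powers of $\mu$ in Theorem 2 are not optimized. Algorithm 1 enumerates $M^h$ tuples per round, which takes polynomial time when $k=O(\mu^2)$ but not in general. We also give no efficient solver for $\mathcal S_f'$.

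## Appendix

### A. Lemmas used in the proofs of Theorems 1 and 2

**Lemma 1.** *Let $0<t\le1$, and suppose that $\mu=k\psi(t)$ exceeds an absolute constant. For $\varepsilon$ uniform in $\{\pm1\}^k$ and every $a\in\mathbb R^k$,*
$$\mathbb P(\langle\varepsilon,a\rangle\ge t\|a\|_1)\ge e^{-\mu}\mu^{-3}.$$

*Proof:* We may assume that $a\ge0$ and $\|a\|_1=1$. It suffices to prove the bound $\Omega(e^{-\mu}\mu^{-5/2})$. The average $\bar\varepsilon$ of the signs takes values spaced by $2/k$. By the binomial estimate in [11, Ch. 10, Lemma 7], each such value $y\ge0$ satisfies
$$\mathbb P(\bar\varepsilon=y)\ge e^{-k\psi(y)}/\sqrt{2k}.\tag{21}$$

Suppose first that $t>1/4$, so that $k\le32\mu$. Let $y$ be the smallest value that is at least $t$. By (8), $k\psi(y)\le\mu+\log(ek)$. If $\bar\varepsilon=y$, the inner products of $a$ with the $k$ cyclic shifts of $\varepsilon$ have average $y$. Thus $\mathbb P(\langle\varepsilon,a\rangle\ge t\mid\bar\varepsilon=y)\ge1/k$, and (21) gives the bound.

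Suppose next that $t\le1/4$ and $\|a\|_2\ge2t$. Since $\mathbb E\langle\varepsilon,a\rangle^4\le3\|a\|_2^4$, the Paley–Zygmund inequality and symmetry give probability at least $3/32$.

Finally, let $t\le1/4$ and $\|a\|_2<2t$. Given $\bar\varepsilon=y$, distinct signs have nonpositive covariance. Hence $\langle\varepsilon,a\rangle$ has conditional mean $y$ and variance at most $4t^2$. For $y\ge t(1+1/\mu)$, Cantelli's inequality gives
$$\mathbb P(\langle\varepsilon,a\rangle\ge t\mid\bar\varepsilon=y)\ge\frac1{1+4\mu^2}.$$
The interval $[t(1+1/\mu),t(1+5/\mu)]$ contains at least $\lfloor2kt/\mu\rfloor\ge\sqrt{k/\mu}$ values $y$. By (9) and (21), each has probability $\Omega(e^{-\mu}/\sqrt k)$. Summing over these values completes the proof. ∎

**Lemma 2.** *Let $t$ and $\mu$ be as in Lemma 1. If $\Lambda\ge\mu+5\log\mu$, then some $X\in\{\pm1\}^{m\times n}$ satisfies (11).*

*Proof:* For each $k$-sparse $a$, consider the set $\{x\in\{\pm1\}^n:\langle x,a\rangle\ge t\|a\|_1\}$. By Lemma 1, its uniform measure is at least $q=e^{-\mu}\mu^{-3}$. If these sets shatter $v\ge k+1$ points, then Sauer's lemma for halfspaces in $\mathbb R^k$ gives
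$$2^v\le\binom nk\Big(\frac{ev}{k+1}\Big)^{k+1}.$$
Their VC dimension is therefore $O(k\log(en/k))$.

The $\epsilon$-net theorem [3] states that, for a family of VC dimension $v$, a sample of $O((v/q)\log(2/q))$ independent points meets every member of measure at least $q$ with positive probability. Here the required size is $O(k\log(en/k)e^\mu\mu^4)\le m$. Use such a sample of size $m$ as the rows of $X$. ∎

### B. Lemmas used in the proofs of Theorems 3 and 4

**Lemma 3.** *Let $\mathcal T\subset\mathbb R^{m\times n}$ be a fixed linear space of dimension $D\ge1$. With probability $1-O(e^{-\Omega(D)})$, some $A\in\mathcal T$ satisfies $\|A\|_\infty\le2$, $\|A\|_F\le3\sqrt D$ and $\langle G,A\rangle=\Omega(D)$.*

*Proof:* Let $\mathcal B$ be the set of $A\in\mathcal T$ satisfying the two norm bounds, and put $\varphi(X)=\max_{A\in\mathcal B}\langle X,A\rangle$. This seminorm satisfies $\varphi(X)\le3\sqrt D\|\Pi X\|_F$, where $\Pi$ is the orthogonal projection onto $\mathcal T$.

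Let $g$ be a standard Gaussian matrix. The entries of $\Pi g$ have variances $\sigma_{ij}^2\le1$ with sum $D$. Šidák's inequality [15] bounds the Gaussian probability of a centered box below by the product of its marginal probabilities. Together with Chebyshev's inequality, it gives
$$\mathbb P(\|\Pi g\|_\infty\le2)\ge\prod_{i,j}(1-\sigma_{ij}^2/4)\ge e^{-D/2}.$$
Gaussian concentration gives $\mathbb P(\|\Pi g\|_F>3\sqrt D)\le e^{-2D}$. Thus $\mathcal B$ has Gaussian measure, and hence volume in $\mathcal T$, at least $e^{-D}$.

By Urysohn's inequality [12], the mean of $\varphi$ on the unit sphere of $\mathcal T$ is at least the radius of the ball with the same volume as $\mathcal B$. That radius is $\Omega(\sqrt D)$, so $\mathbb E\varphi(g)\ge c_2D$ for an absolute $c_2>0$.

Let $g'$ keep the entries of $g$ of magnitude at most $u$, with the others set to zero. For a large absolute constant $u$,
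$$\mathbb E\varphi(g-g')\le3D\big(\mathbb E\,g_{11}^2\mathbf 1_{[|g_{11}|>u]}\big)^{1/2}\le c_2D/2.$$
Let $\varepsilon$ be an independent uniform sign matrix, and let $\circ$ denote the entrywise product. The function $B\mapsto\mathbb E\varphi(\varepsilon\circ B)$ is convex and even in each entry, so it is nondecreasing in each $|B_{ij}|$. Therefore $u\,\mathbb E\varphi(\varepsilon)\ge\mathbb E\varphi(g')\ge c_2D/2$.

For an independent copy $G'$ of $G$, we have $\mathbb E|G_{ij}-G'_{ij}|\ge\gamma_\alpha/L_\alpha$. Symmetry, Jensen's inequality and the same monotonicity give
$$2\,\mathbb E\varphi(G)\ge\mathbb E\varphi(\varepsilon\circ|G-G'|)\ge\frac{\gamma_\alpha}{L_\alpha}\mathbb E\varphi(\varepsilon)=\Omega(D).$$
Since $\varphi$ is convex and $3\sqrt D$-Lipschitz, Talagrand's inequality finishes the proof. ∎

**Lemma 4.** *Under Assumption A, the matrices $L$ occurring in $\mathcal S_f'$ have an $(\alpha_1/n)$-net in $\|\cdot\|_\infty$ of size $\exp(O(nd\log n))$.*

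*Proof:* For each column of $C$, fix a set of $d$ indices containing its support. Also fix the position of a nonsingular submatrix of $I-C$ of order $n-pd$. There are at most $n^{nd}4^n$ choices.

The equation $L(I-C)=0$ now determines $L$ from $C$ and $pd$ columns of $L$. By Cramer's rule, $L_{ij}=P_{ij}/P_0$ with $P_0\ne0$. Here $P_0$ and the $P_{ij}$ are polynomials of degree at most $n+1$ in $v=nd+mpd\le2nd$ variables. The signs of $P_0$ and of
$$P_{ij}-(z\alpha_1/n)P_0,\qquad z=-n,\dots,n,$$
determine every entry of $L$ to within $\alpha_1/n$.

A family of $q\ge v$ real polynomials of degree at most $b$ in $v$ variables realizes at most $(O(bq/v))^v$ sign patterns, zeros included [13]. Here that number is $\exp(O(nd\log n))$. Keep one feasible $L$ for each choice and each pattern that occurs. ∎
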